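# The Value of Mixed Strategies in Learning with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversary corrupts a fraction $\eta$ of a labelled distribution, and a decision-maker responds with a random classifier from the class that contains the true one. Without randomization the optimal error is $2\eta$. We ask which classes let the decision-maker do better, and by how much. For a class of finite VC dimension, the factor $2$ can be improved if and only if the hollow star number is finite. For linear classifiers in $\mathbb R^d$, the optimal error is $2\eta-\Theta(\eta^2+\eta/d^2)$, uniformly in $d\ge1$ and $0<\eta\le1/2$. Both results hold for an adversary who only flips labels and for one who can also move points.

## 1 Introduction

Empirical risk minimization has error at most $2\eta$ against an adversary who alters a fraction $\eta$ of the data, and no deterministic hypothesis can guarantee less [BEK02]. Randomized hypotheses can do better, as was shown for malicious noise in [CBDF+99]. This paper determines when randomizing *within the class* improves the factor $2$, and finds the size of the improvement for linear classifiers.

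The question comes from the model of Caramanis and Mannor [CM08]. Their decision-maker sees the whole corrupted distribution and plays a mixed strategy over a class $\mathcal H$. They compute the best strategy by linear programming, and use three linear classifiers in the plane to show that mixing can reduce the error from $2\eta$ to $4\eta/3$. Their general guarantee is $(1-1/|\mathcal F|)2\eta$, where $\mathcal F$ is the version space. This gives no improvement when $\mathcal F$ is infinite, as it typically is for the class of all linear classifiers. Does the gain in their example survive for that class? If so, what property of $\mathcal H$ should replace $|\mathcal F|$?

The strongest known results leave the class. Blanc [Bla26] proved that the optimal error of unrestricted randomized hypotheses is $\eta$ when only labels are corrupted, and $3\eta/2$ when points may also be moved and their distribution is unknown. His hypotheses are mixtures of majority votes. For a known distribution he obtained error $\eta$, and [KSTV26] made this oracle-efficient. Blanc also showed that mixtures of class members can fail to reach these rates, even in VC dimension one [Bla26, Claim 2.1]. As far as we know, it has not been determined which classes gain from such mixtures, or how much linear classifiers gain.

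We give two answers. First, the relevant parameter is the hollow star number $k$, which was introduced in [BHMZ20] to study the sample complexity of proper learning. Against a flip-only adversary, the best constant in front of $\eta$ lies between
$$2-\frac2k\qquad\text{and}\qquad 2-\frac{2}{(k-1)^2+1}.$$
Similar bounds hold when points can be moved (Theorem 8).

Second, we close this quadratic gap for linear classifiers, which have $k=d+2$. The natural extension of the planar example suggests a gain of order $\eta/d$. The true gain is of order $\eta^2+\eta/d^2$ (Theorem 12). The main work is to construct a data set in $\mathbb R^d$ on which many nearly optimal linear classifiers have mistake sets that overlap, on average, in only an $O(1/d^2)$ fraction.

Section 2 defines the model and reduces both upper and lower bounds to statements about priors on $\mathcal H$. Section 3 constructs the strategies and the disturbances. Section 4 gives consequences for arbitrary classes, malicious noise and finite samples.

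## 2 Setup and Definitions

Throughout, $\mathcal H$ is a class of at least two classifiers $h:\mathcal X\to\{+,-\}$. It has finite VC dimension and satisfies the usual measurability conditions for uniform convergence. The power of the adversary is $\eta\in(0,1/2]$.

### 2.1 The Model and Its Value

A mixed strategy is a finitely supported distribution $\alpha$ on $\mathcal H$. We write $\Delta_{\mathcal H}$ for the set of these. If points are drawn from $\mu$ and the true classifier is $h$, the error of $\alpha$ is
$$\mathcal E_\mu(h;\alpha)=\mathbb E_{g\sim\alpha}\,\mu\{x:g(x)\ne h(x)\}.$$

Let $\sigma_{\mu,h}$ be the law of $(x,h(x))$ for $x\sim\mu$. The decision-maker observes a probability measure $\hat\sigma$ on $\mathcal X\times\{+,-\}$, with marginal $\hat\mu$ on $\mathcal X$. We use the two setups of [CM08].

**(S1) Flip-only.** The pair $(\mu,h)$ is *consistent* with $\hat\sigma$ if $\|\sigma_{\mu,h}-\hat\sigma\|_{TV}\le\eta$ and $\mu=\hat\mu$.

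**(S2) Move-and-flip.** The pair is consistent if $\|\sigma_{\mu,h}-\hat\sigma\|_{TV}\le\eta$.

**Definition 1** *The value of setup $Si$ is*
$$V_i(\mathcal H,\eta)=\sup_{\hat\sigma}\ \inf_{\alpha\in\Delta_{\mathcal H}}\ \sup_{(\mu,h)\text{ consistent}}\mathcal E_\mu(h;\alpha),$$
*where $\hat\sigma$ ranges over observations that have a consistent pair. We put $\rho_i(\mathcal H)=\sup_{0<\eta\le1/2}V_i(\mathcal H,\eta)/\eta$.*

Clearly $V_1\le V_2$. We do not require $\alpha$ to be supported on the version space.

Let $W_h=\{(x,y):h(x)\ne y\}$ be the mistake set of $h$, and define
$$e(h)=\hat\sigma(W_h),\qquad \ell_1(g,h)=\hat\sigma(W_g\triangle W_h),\qquad \ell_2(g,h)=\hat\sigma(W_g\setminus W_h).$$
We extend $\ell_1$ and $\ell_2$ linearly to mixed strategies.

In $S1$, the pair $(\hat\mu,h)$ is consistent exactly when $e(h)\le\eta$, and the error is then $\ell_1(\alpha,h)$. In $S2$, since $\sigma_{\mu,h}(W_h)=0$, every consistent pair satisfies
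$$e(h)\le\eta,\qquad \mathcal E_\mu(h;\alpha)=\mathbb E_{g\sim\alpha}\,\sigma_{\mu,h}(W_g\setminus W_h)\le\ell_2(\alpha,h)+\eta.\tag{2.1}$$

### 2.2 The Hollow Star Number

A set of labelled points is *realizable* if some $h\in\mathcal H$ is correct on all of them.

**Definition 2 ([BHMZ20])** *A hollow star is a finite unrealizable set whose proper subsets are all realizable. The hollow star number $k$ of $\mathcal H$ is the supremum of the sizes of its hollow stars.*

Thus a finite set is realizable whenever all its subsets of size at most $k$ are. We have $k\ge2$, since $\{(x,+),(x,-)\}$ is a hollow star whenever two classifiers differ at $x$. We write
$$K=(k-1)^2+1,$$
with $1/k=1/K=0$ when $k=\infty$.

Let $\mathcal L_d$ be the class of linear classifiers on $\mathbb R^d$, which label $x$ positive exactly when $\langle w,x\rangle+b\ge0$. It has $k=d+2$ [BHMZ20, Section 2].

### 2.3 Reduction to Priors

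For a prior $\pi\in\Delta_{\mathcal H}$, a strategy $\alpha$ and a labelled point $(x,y)$, write
$$p=p(x,y)=\pi\{h:h(x)\ne y\},\qquad q=q(x,y)=\alpha\{g:g(x)\ne y\}.$$
Put $\psi_1=q(1-p)+p(1-q)$ and $\psi_2=q(1-p)$. Then
$$\mathbb E_{h\sim\pi}\,\ell_i(\alpha,h)=\int\psi_i\,d\hat\sigma,\qquad \mathbb E_{h\sim\pi}\,e(h)=\int p\,d\hat\sigma.\tag{2.2}$$

The first lemma is the minimax step of [Bla26], with the response to the prior confined to $\Delta_{\mathcal H}$.

**Lemma 3** *Fix $i\in\{1,2\}$ and $b,c\ge0$. Suppose that for every finite $X_0\subseteq\mathcal X$ and every prior $\pi$, some $\alpha\in\Delta_{\mathcal H}$ satisfies $\psi_i\le cp+b$ on $X_0\times\{+,-\}$. Then for every $\hat\sigma$ and $\epsilon>0$ there is $\alpha\in\Delta_{\mathcal H}$ with*
$$\ell_i(\alpha,h)\le c\,e(h)+b+\epsilon\qquad\text{for all }h\in\mathcal H.$$
*If $\hat\sigma$ has finite support, one can take $\epsilon=0$. Consequently $V_1\le c\eta+b$ if $i=1$, and $V_2\le(1+c)\eta+b$ if $i=2$.*

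PROOF. Suppose that $\hat\sigma$ has finite support, and let $X_0$ be the support of $\hat\mu$. The game with payoff $\ell_i(g,h)-c\,e(h)$ is finite, because only restrictions to $X_0$ matter. By (2.2), every prior on $h$ has a response with payoff at most $b$. The minimax theorem gives a single $\alpha$ with payoff at most $b$ against every $h$.

In general, the sets $W_h$, $W_g\triangle W_h$ and $W_g\setminus W_h$ form a VC class. By [VC71], $\hat\sigma$ can be approximated uniformly on this class by finitely supported measures. The bounds on $V_i$ follow from Section 2.1. □

**Lemma 4** *If $e(h)=\eta$ for every $h$ in the support of $\pi$, then*
$$V_1(\mathcal H,\eta)\ge\eta+\inf_{g\in\mathcal H}\int_{W_g}(1-2p)\,d\hat\sigma.$$

PROOF. Every $h$ in the support is consistent in $S1$, so the worst-case error of $\alpha$ is at least its average error under $\pi$. Now use (2.2) and $\psi_1=p+(1-2p)q$. □

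## 3 Good Mixtures and Worst-Case Disturbance

We first construct responses to a prior in each setup, and then turn to the adversary. In Sections 3.1 and 3.2 we fix $X_0$ and $\pi$ as in Lemma 3, and put $n=k-1$, so that $K=n^2+1$.

### 3.1 Mixing in $S1$

There are two natural responses to a prior. One is to sample from it. The other is to agree with all of its sufficiently large majorities. The latter is the projection of [BHMZ20], and corresponds to the consistent quota rules of judgment aggregation [DL07]. We combine the two.

**Proposition 5** $V_1(\mathcal H,\eta)\le 2\eta-2\max\{\eta^2,\eta/K\}$.

PROOF. Since $(p-\eta)^2\ge0$, we have
$$p(1-p)\le(1-2\eta)p+\eta^2.\tag{3.3}$$
The response $\alpha=\pi$ has $\psi_1=2p(1-p)$, so Lemma 3 gives $V_1\le2\eta-2\eta^2$.

Now let $k<\infty$, and consider the points of $X_0\times\{+,-\}$ with $p<1/k$. By the union bound, any $k$ or fewer of them are realizable. Hence some $g_0\in\mathcal H$ is correct on all of them. Let $\alpha$ play $g_0$ with probability $\lambda=2/K$, and sample from $\pi$ otherwise.

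We claim that $\psi_1\le(2-\lambda)p$. The value of $\psi_1$ is the same for both labels of a point, so we may assume $p\le1/2$. If $p<1/k$, then
$$\psi_1=\lambda p+2(1-\lambda)p(1-p)\le(2-\lambda)p.$$
If $1/k\le p\le1/2$, then
$$\frac{\psi_1}{p}\le\lambda\frac{1-p}{p}+2(1-\lambda)(1-p)\le\lambda n+\frac{2(1-\lambda)n}{n+1}=\frac{2n^2}{K}=2-\lambda.$$
Lemma 3 completes the proof. □

### 3.2 Mixing in $S2$

Against the stronger adversary we sample a classifier and then repair its least probable mistakes.

**Proposition 6** $V_2(\mathcal H,\eta)\le2\eta-\max\{\eta^2,\eta/K\}$.

PROOF. The response $\alpha=\pi$, with (3.3) and Lemma 3, gives $V_2\le2\eta-\eta^2$.

Let $k<\infty$ and $\theta=1-1/K=n^2/K$. It remains to find a response with $q(1-p)\le\theta p$. Draw $h\sim\pi$. Independently, draw $s\in[0,1/K]$ with
$$\Pr(s\le t)=\frac{\theta}{1-t}\qquad(0\le t\le1/K).$$
If $s=0$, output $g=h$. Otherwise output a classifier $g$ that is correct on
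$$R=\{(x,y):p<s\}\ \cup\ \{(x,y)\notin W_h:np\le1-s\},$$
where $x$ ranges over $X_0$.

To see that such a $g$ exists, take at most $k$ points of $R$. If none has $p<s$, then $h$ realizes them. Otherwise one has $p<s$, and each of the others has $p\le(1-s)/n$, because $s\le1/K\le1/k$. Their values of $p$ then sum to less than $1$, so they are realizable. Hence $R$ is realizable. Fixing one $g$ for each of the finitely many possible sets $R$ defines a strategy in $\Delta_{\mathcal H}$.

There are three cases to check.

*Case $np\le\theta$.* Here $np\le1-s$ always. So $g$ errs only if $h$ errs and $s\le p$, which gives $q\le p\theta/(1-p)$.

*Case $np>\theta$ and $n\ge2$.* Since $\Pr(s=0)=\theta$, we have $q\le\theta p+1/K$. It therefore suffices to show that $(1-p)/K\le\theta p^2$, that is, $1-p\le n^2p^2$. Indeed,
$$n^2p^2+p\ge\theta^2+\theta/n\ge1-2/K+n/K\ge1.$$

*Case $np>\theta$ and $n=1$.* Now $\theta=1/2<p$. The output is correct whenever $h$ is correct and $s\le1-p$. So $q\le1-(1-p)/(2p)$, and
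$$q(1-p)\le(1-p)-\frac{(1-p)^2}{2p}\le\frac p2.\qquad\square$$

### 3.3 The Classes That Gain from Mixing

A hollow star supplies a disturbance, and this yields a characterization.

**Theorem 8** *We have*
$$2-\frac2k\le\rho_1(\mathcal H)\le2-\frac2K,\qquad \rho_1(\mathcal H)\le\rho_2(\mathcal H)\le2-\frac1K.$$
*In particular, in either setup, $\rho_i(\mathcal H)<2$ if and only if $k<\infty$. If $k=\infty$, then $V_i(\mathcal H,\eta)/\eta\to2$ as $\eta\to0$.*

PROOF. The upper bounds are Propositions 5 and 6.

Take a hollow star of size $r\ge2$. For each $j$, some $h_j\in\mathcal H$ errs on its $j$th point and on none of its other points. Let $\hat\sigma$ be uniform on the star, $\pi$ uniform on the $h_j$, and $\eta=1/r$. Every classifier errs on some point of the star, and $p=1/r$ there. Lemma 4 gives $V_1\ge(2-2/r)\eta$.

For the last claim, let $r\ge3$ and $\eta\le1/r$. Put mass $\eta$ on each of the first $r-1$ points, and the remaining mass, which is at least $\eta$, on the last point. Take $\pi$ uniform on $h_1,\dots,h_{r-1}$. Lemma 4 gives $V_1\ge(2-2/(r-1))\eta$, and $r$ can be arbitrarily large. □

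The bounds on $\rho_1$ meet at $k=2$. Thus $\rho_1=1$ exactly when $k=2$, and every other class has $\rho_1\ge4/3$. When $k=2$ we also get $\rho_2\le3/2$, so both distribution-free rates of [Bla26] quoted in Section 1 are attained inside the class.

For each finite $k$, the lower bound is attained by the class of $k$ singletons on $k$ points. There, the uniform mixture over the version space has error at most $(2-2/k)\eta$ in $S1$. We show next that linear classifiers lie at the other end of the range, up to a constant factor in the gain.

### 3.4 The Adversary for Linear Classifiers

By Lemma 4, we want a prior whose mistakes fall mostly on points with $p=O(1/d^2)$, while no linear classifier fits the data much better than the prior does. The obstacle is that some linear classifier is correct on *all* points with $p<1/(d+2)$. Such a classifier must be made to pay on points with larger $p$, and these may account for only a small share of the prior's mistakes.

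We use a hierarchy of scales between $1/d$ and $1/d^2$, and work first in parameter space. Given affine functions $f_a$ on $\mathbb R^D$ with weights $\beta_a>0$, say that $z$ *violates* $f_a$ if $f_a(z)>0$. The *cost* of $z$ is the total weight of the functions it violates.

**Proposition 9** *Let $J\ge1$ and $m=512^J$. There are finitely many weighted affine functions on $\mathbb R^D$, with $D=O(m)$ and total weight $O(m^2)$, together with points $z^\omega$, $\omega=1,\dots,m^2$, and a number $L\in[1,2]$, such that:*

**(a)** *Every $z\in\mathbb R^D$ has cost at least $L$.*

**(b)** *The fraction $p_a$ of the points $z^\omega$ that violate $f_a$ is at most $1/m$. The sum*
$$L'=\sum_{a:\,f_a(z^\omega)>0}\frac{\beta_a}{1-2p_a}$$
*does not depend on $\omega$, and $L\le L'\le L+12/m^2$.*

Each point $z^\omega$ will encode a root-to-leaf path in a forest, and will pay for each node on its path. A general point $z$ behaves like a flow down the forest. Each level is stored in hash tables, so $z$ can try to avoid payment by creating collisions. To do so it must spread over many nodes of an earlier level, and it then pays at that level.

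The tools are standard. We use random expanders (see [HLW06]), graphs of polynomials as nearly disjoint sets [KS64], and level-by-level hashing of a tree as in the search for heavy hitters [CoM05]. Fix $T=34$.

**Lemma 10** *Let $0\le j<J$, let $U$ be a set of size $m2^{9j}$, and put $r_j=2Tm2^{-8j}$. There are $T$ partitions of $U$ with the following properties. Each has at most $16Tm2^{-7j}$ blocks, and each block has at most $2^{16j}$ elements. Every $I\subseteq U$ with $|I|\le r_j$ meets at least $T|I|/2$ blocks, counted over all $T$ partitions.*

PROOF. Put $M=2^{j+2}r_j=8Tm2^{-7j}$. Take the fibers of $T$ independent uniformly random maps $U\to\{1,\dots,M\}$.

For a set $I$ of size $s\le r_j$, reveal its $Ts$ images one at a time. Given the past, each image repeats an earlier value of the same map with probability at most $s/M$. So the probability of at least $Ts/2$ repeats is at most $2^{Ts}(s/M)^{Ts/2}$. The union bound over sets of size $s$ gives at most
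$$\left[\frac{e|U|}{s}\Big(\frac{4s}{M}\Big)^{17}\right]^s\le\left[\frac{e|U|}{r_j}\,2^{-17j}\right]^s=\Big(\frac e{68}\Big)^s.$$
These bounds sum to less than $1$, so some choice of maps has the required expansion.

Now split each fiber into as few pieces of size at most $2^{16j}$ as possible. This preserves expansion, and leaves at most $M+m2^{-7j}\le2M$ blocks in each partition. □

PROOF. **(of Proposition 9)** We take three steps: (i) we define the functions; (ii) we define the points $z^\omega$ and prove (b); (iii) we prove (a).

**(i) The functions.** Take $m$ disjoint complete $512$-ary trees of depth $J$. Let $U_j$ be the set of nodes at depth $j$, so that $|U_j|=m2^{9j}$ and $|U_J|=m^2$. Define
$$w_j=\frac{2^{8j}}m\quad(0\le j<J),\qquad w_J=1,\qquad L=\sum_{j=0}^Jw_j.$$
Then $1\le L\le2$, and
$$\frac{w_{j+1}}{w_j}\le2^{j+9}\quad(0\le j<J),\qquad\sum_{j=0}^J\frac{w_j}{|U_j|}\le\frac3{m^2}.\tag{3.4}$$
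For $j<J$, let $\mathcal P_{j,1},\dots,\mathcal P_{j,T}$ be the partitions of $U_j$ given by Lemma 10. Blocks of different partitions are regarded as distinct. Put $Q_j=8^{j+9}$.

*Coordinates.* There is one coordinate $z_u$ for each root $u\in U_0$, and these form the *root group*. For each block $P\in\mathcal P_{j,t}$ there is a table $Y_P$ of $Q_j^2$ further coordinates, indexed by $\mathbb F_{Q_j}^2$. The tables of $\mathcal P_{j,t}$ together form *group $(j,t)$*. The dimension is
$$D\le m+\sum_{j<J}T\cdot16Tm2^{-7j}\cdot2^{6j+54}=O(m).$$
For a set $G$ of coordinates, $z(G)$ denotes the sum of the entries of $z$ in $G$.

The nodes of a block $P\in\mathcal P_{j,t}$ have at most $2^{16j+9}\le Q_j^6$ children in total. Assign to these children distinct polynomials of degree at most $5$ over $\mathbb F_{Q_j}$. For such a child $v$, let $G_{v,t}\subseteq Y_P$ be the graph of its polynomial. Each graph has $Q_j$ elements, and two graphs in the same table share at most $5$.

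*Tests.* Each node $v$ has $T$ *tests* $f_{v,1},\dots,f_{v,T}$. A test at depth $j$ has weight $w_j/T$. For a root $v$, put $f_{v,t}(z)=z_v$. For $v\in U_{j+1}$ with parent in $P\in\mathcal P_{j,t}$, put
$$f_{v,t}(z)=z(G_{v,t})-\frac5{Q_j}\,z(Y_P).$$

*Guards.* The remaining functions, called *guards*, have weight $2$. They express the following conditions, each inequality being written in the form $f\le0$:

1. All coordinates are nonnegative.
2. The coordinates of each group sum to $1$ (two inequalities per group).
3. For all $j<J$, $u\in U_j$ and $1\le t,t'\le T$,
$$f_{u,t'}(z)\le\sum_{v\text{ child of }u}z(G_{v,t}).\tag{3.5}$$

There are $D+2(1+JT)+T^2\sum_{j<J}|U_j|=O(m^2)$ guards. The tests have total weight $\sum_jw_j|U_j|\le2m^2$.

**(ii) The points $z^\omega$.** Index the points by the leaves $\omega$, and let $\omega_0,\dots,\omega_J=\omega$ be the path from the root to $\omega$. In the root group, $z^\omega$ is the unit mass at $\omega_0$. In group $(j,t)$, it is the uniform probability vector on $G_{\omega_{j+1},t}$.

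If $v$ is on the path, then $f_{v,t}(z^\omega)\in(0,1]$. If $v$ is off the path, then $f_{v,t}(z^\omega)\le0$. This is clear for roots. For other nodes, either the table is empty, or it carries a different graph, which meets $G_{v,t}$ in at most $5$ coordinates.

No guard is violated. In particular, (3.5) holds for $u$ on the path because its right side is at least $1$, and for $u$ off the path because its left side is at most $0$.

Hence $p_a=0$ for a guard and $p_a=1/|U_j|$ for a test at depth $j$. It follows that
$$L'=\sum_j\frac{w_j}{1-2/|U_j|}.$$
Part (b) now follows from (3.4) and the inequality $1/(1-2p)\le1+4p$ for $0\le p\le1/4$.

**(iii) Every point pays.** Suppose that $z$ has cost less than $L$. Since $L\le2$, it violates no guard. Let $n_j$ be the number of tests at depth $j$ that it violates, and put $c_j=w_jn_j/T$. The cost is $\sum_jc_j<2$, so
$$n_j<2T/w_j=r_j\qquad(j<J).\tag{3.6}$$

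Define the flow through a node and through a level by
$$\xi_u=\max\{0,f_{u,1}(z),\dots,f_{u,T}(z)\},\qquad\Xi_j=\sum_{u\in U_j}\xi_u.$$
At most $n_j$ nodes of $U_j$ have positive flow. Put $\delta_j=512\cdot5/Q_j=5\cdot2^{-18}8^{-j}$. For $u\in P\in\mathcal P_{j,t}$, nonnegativity and (3.5) give
$$\sum_{v\text{ child of }u}f_{v,t}(z)\ge\xi_u-\delta_j\,z(Y_P).\tag{3.7}$$

We first show that the flow reaches every level:
$$\Xi_j\ge4^{-j}\qquad(0\le j\le J).\tag{3.8}$$
The guards give $\Xi_0=1$. Assume (3.8) for some $j<J$. For $\tau>0$, the set $I_\tau=\{u\in U_j:\xi_u>\tau\}$ has size at most $r_j$, by (3.6). Lemma 10 therefore gives
$$\sum_{t=1}^T\sum_{P\in\mathcal P_{j,t}}\max_{u\in P}\xi_u=\int_0^\infty\#\{(t,P):P\cap I_\tau\ne\emptyset\}\,d\tau\ge\frac T2\int_0^\infty|I_\tau|\,d\tau=\frac T2\,\Xi_j.$$
So for some $t$ we can choose one node from each block of $\mathcal P_{j,t}$, with total flow at least $\Xi_j/2$. Sum (3.7) over the chosen nodes. Their children are distinct, and $\sum_Pz(Y_P)=1$. Hence
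$$\Xi_{j+1}\ge\Xi_j/2-\delta_j\ge4^{-j-1},$$
which proves (3.8).

Call level $j$ *short* if $c_j<w_j$, that is, if $n_j<T$. Level $0$ is not short, since some root has $z_u>0$ and violates all its tests.

Suppose that level $j+1$ is short. Then for some $t$, no test $f_{v,t}$ with $v\in U_{j+1}$ is violated. By (3.7), $\xi_u\le\delta_j$ for every $u\in U_j$. Using (3.8) and then (3.4),
$$n_j\ge\frac{4^{-j}}{\delta_j}=\frac{2^{j+18}}5\ge T\,2^{j+10}\ge T\Big(1+\frac{w_{j+1}}{w_j}\Big).$$
Thus $c_j\ge w_j+w_{j+1}$. In particular, level $j$ is not short.

Pair each short level with its predecessor. These pairs are disjoint, and each costs at least the sum of its two weights. Every unpaired level costs at least its own weight. So $\sum_jc_j\ge L$, a contradiction. □

It remains to turn the affine functions into labelled points.

**Proposition 11** *There is an absolute constant $C_0$ such that, if $m=512^J$ with $J\ge1$, $d\ge C_0m$ and $\eta\le(C_0m)^{-2}$, then*
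$$V_1(\mathcal L_d,\eta)\ge\Big(2-\frac{12}{m^2}\Big)\eta.$$

PROOF. Take the system of Proposition 9. For $C_0$ large enough we have $D\le d$ and $\eta\sum_a\beta_a\le1/4$. Add unused coordinates so that $D=d$.

We first introduce a margin. By Farkas' lemma, if a subsystem $\{f_a\le0:a\in S\}$ is infeasible, then some convex combination of its functions is a positive constant. So $\{f_a\le\gamma:a\in S\}$ is also infeasible for all small $\gamma>0$. Choose $\gamma$ small enough for each of the finitely many infeasible subsystems. Choose it also smaller than every positive value $f_a(z^\omega)$, and different from every $f_a(0)$.

For any $z$, the subsystem indexed by $S=\{a:f_a(z)\le\gamma\}$ is then feasible at threshold $0$. Applying Proposition 9(a) to one of its solutions gives
$$\sum_{a:\,f_a(z)>\gamma}\beta_a\ge L\qquad\text{for every }z\in\mathbb R^d.\tag{3.9}$$

Write $f_a(z)-\gamma=b_a(1-\langle x_a,z\rangle)$, where $b_a=f_a(0)-\gamma\ne0$, and let $y_a$ be the sign of $b_a$. Let $h_z\in\mathcal L_d$ label $x$ positive exactly when $\langle x,z\rangle\ge1$. Then $h_z$ errs on $(x_a,y_a)$ if $f_a(z)>\gamma$, and is correct there if $f_a(z)<\gamma$. Every linear classifier that labels the origin negative is of the form $h_z$.

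Define $\hat\sigma$ by placing mass
$$\frac{\eta\,\beta_a}{L'(1-2p_a)}$$
on $(x_a,y_a)$ for each $a$, adding masses when points coincide. The total is at most $2\eta\sum_a\beta_a\le1/2$. Put the remaining mass on $(0,-)$.

Let $\pi$ be the law of $h_{z^\omega}$ for uniform $\omega$. Each of these classifiers has $e(h)=\eta$. Moreover, $p(x_a,y_a)=p_a$ and $p(0,-)=0$.

If $g\in\mathcal L_d$ labels the origin positive, then $\int_{W_g}(1-2p)\,d\hat\sigma\ge1/2\ge\eta$. Otherwise $g=h_z$ for some $z$, and the integral is at least $\eta L/L'$ by (3.9). Since $1\ge L/L'\ge1-12/m^2$, Lemma 4 gives the result. □

Combining the strategies with this disturbance gives the main theorem.

**Theorem 12** *There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\eta\le1/2$,*
$$2\eta-C\Big(\eta^2+\frac\eta{d^2}\Big)\ \le\ V_1(\mathcal L_d,\eta)\ \le\ V_2(\mathcal L_d,\eta)\ \le\ 2\eta-\frac16\Big(\eta^2+\frac\eta{d^2}\Big).$$

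PROOF. We have $K=(d+1)^2+1\le5d^2$ and $\max\{\eta^2,\eta/(5d^2)\}\ge(\eta^2+\eta/d^2)/6$. So the upper bound follows from Proposition 6.

For the lower bound, put $m_0=\min\{d,\eta^{-1/2}\}/C_0$. If $m_0\ge512$, apply Proposition 11 with the power $m$ of $512$ that lies in $(m_0/512,m_0]$. This gives
$$2\eta-V_1\le12\cdot512^2\,\eta/m_0^2.$$
If $m_0<512$, the same inequality holds because $V_1\ge0$. Finally, $m_0^{-2}\le C_0^2(\eta+d^{-2})$. □

## 4 Error, Dimension and the Type of Noise

Theorem 12 has two regimes. For $\eta$ below $d^{-2}$, mixing saves a fraction $\Theta(d^{-2})$ of the error. For $\eta$ above $d^{-2}$, the saving is of order $\eta^2$, which every class achieves. That universal saving can be found exactly. The first formula below shows that the lower bound in [CM08, Proposition 8] is tight for $S1$, and the second shows that it is not tight for $S2$.

**Proposition 13** $\ \sup_{\mathcal H}V_1(\mathcal H,\eta)=2\eta-2\eta^2$ *and* $\ \sup_{\mathcal H}V_2(\mathcal H,\eta)=2\eta-\eta^2$.

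PROOF. The upper bounds are Propositions 5 and 6. For the lower bounds we adapt the wedge example of [CM08]. Let $\mathcal X$ be a circle of length $1$ together with extra points $x_1,\dots,x_r$. Let $h_j$ be positive on the arc $[j/r,j/r+\eta)$ and on $x_j$, and negative elsewhere. Let $\hat\sigma$ be uniform on the circle, with all labels negative.

A point lies in at most $\eta r+1$ arcs. So a fixed arc overlaps a uniformly random one in expected length at most $\eta^2+\eta/r$. In $S1$, every $h_j$ is consistent, and averaging over $j$ gives $V_1\ge2\eta-2\eta^2-2\eta/r$.

In $S2$, pair $h_j$ with the measure obtained by moving the mass of its arc to $x_j$. Averaging over $j$ gives
$$V_2\ge(\eta-\eta^2-\eta/r)+\eta(1-1/r).$$
Now let $r\to\infty$. □

Under malicious noise, $\hat\sigma=(1-\eta)\sigma_{\mu,h}+\eta\nu$ for an arbitrary probability measure $\nu$. The optimal error is $\eta/(1-\eta)$ for deterministic hypotheses [KL93], and half of that for unrestricted randomized ones [CBDF+99, Bla26].

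**Proposition 14** *Under malicious noise of rate $\eta\le1/2$, the optimal error of mixtures of linear classifiers in $\mathbb R^d$ is*
$$\big(1-\Theta(\eta+d^{-2})\big)\frac{\eta}{1-\eta}.$$

PROOF. In this model $e(h)\le\eta$ and $\mathcal E_\mu(h;\alpha)\le\ell_2(\alpha,h)/(1-\eta)$. The upper bound follows from the bounds on $\ell_2$ in the proof of Proposition 6.

For the lower bound, use $\hat\sigma$ and $\pi$ from Proposition 11. For $h$ in the support of $\pi$, take the clean distribution to be $\hat\sigma$ conditioned on the complement of $W_h$. The error of $g$ is then
$$\frac{\ell_2(g,h)}{1-\eta}\ge\frac{\ell_1(g,h)-\eta}{1-\eta}.$$
Average over $\pi$, and choose $m$ as in the proof of Theorem 12. □

The bounds also carry over to finite samples. Suppose that an adversary replaces at most $\eta N$ of $N$ independent clean examples. Apply Lemma 3, with the response of Proposition 6, to the corrupted empirical measure. This gives a strategy with $\ell_2(\alpha,h)\le(1-1/K)e(h)$ for all $h$, and it requires no knowledge of $\eta$.

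The clean empirical measure is consistent in $S2$. By (2.1) and uniform convergence, with probability at least $1-\delta$ the error is at most
$$\Big(2-\frac1K\Big)\eta+O\left(\sqrt{\frac{\mathrm{VC}(\mathcal H)+\log(1/\delta)}N}\right).$$
Conversely, our lower bounds hold for each $g\in\mathcal H$ on average over a fixed prior. They therefore bound the expected error of every proper learner that receives independent samples from $\hat\sigma$, whatever the sample size.

## 5 Discussion

Mixing within a VC class improves on the factor $2$ exactly when the class has a finite hollow star number. For linear classifiers, the relative gain at small noise is of order $1/d^2$. In high dimension and at small noise, almost all of the improvement obtained in [Bla26] therefore depends on leaving the class.

The constant $C$ in Theorem 12 is very large, and we have not tried to reduce it. We do not know whether $d^2(2-\rho_i(\mathcal L_d))$ converges, or the exact constants in low dimension. In the plane, Theorem 8 gives $3/2\le\rho_1(\mathcal L_2)\le9/5$.

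Finally, singletons gain order $1/k$ while linear classifiers gain order $1/k^2$. The hollow star number thus determines the gain only up to a square. It would be interesting to find a combinatorial parameter that determines it up to a constant factor.
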